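\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[pdfborder={0 0 0}]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lm}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{rmq}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\spn}{Span}
\numberwithin{equation}{section}

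\title{Quartic drifts and the limit of algebraic bracket conditions for two-input systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far Gherdaoui's quadratic obstruction to small-time local controllability extends to higher orders, for analytic control-affine systems with two inputs. A drift has type $(n,k)$ when, for controls small in some $W^{m,\infty}$, its strength is $\int|w_k|^n$, where $w_k$ is the $k$-th primitive of the control.

For every even $n\geq4$, we obtain a drift of type $(n,1)$ from the positivity of a binary form of degree $n$, modulo an explicit space of brackets. For $n=4$, we give a more general algebraic condition. It is necessary and sufficient when the brackets of lower order miss exactly one direction, which is recovered at order four, and satisfy a Hermes-type assumption.

For every other type with $n\geq4$ even, we construct polynomial examples showing that no semialgebraic condition separates the systems having such a drift from the controllable ones. Their critical amplitude is a Mathieu eigenvalue or a hypergeometric logarithmic derivative.
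\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Definitions}
Let $f_0,f_1,f_2$ be real-analytic vector fields near $0\in\rr^d$, with $f_0(0)=0$. This article is about the system
\begin{equation}\label{sys}
x'=f_0(x)+uf_1(x)+vf_2(x),\qquad x(0)=0.
\end{equation}
We write $w=(u,v)$ for the control and $x(t;w)$ for the solution.

\begin{defi}[STLC]
Let $m\in\nn$. System \eqref{sys} is $W^{m,\infty}$-STLC if, for all $t,\rho>0$, the states $x(t;w)$ with $\|w\|_{W^{m,\infty}(0,t)}\leq\rho$ cover a neighborhood of $0$. It is \emph{smoothly STLC} if this holds for every $m$.
\end{defi}

With $\xi\wedge\zeta:=\xi_1\zeta_2-\xi_2\zeta_1$, we define the primitives of the control, and those of the area swept by $w_1$, by
\[
w_0:=w,\quad w_{j+1}(t):=\int_0^tw_j,\qquad
A_0(t):=\frac12\int_0^tw_1\wedge w,\quad A_{j+1}(t):=\int_0^tA_j.
\]
We write $w_j=(u_j,v_j)$. These quantities are the states of polynomial systems of the form \eqref{sys}. In each of our examples, the state consists of finitely many of them and of one more coordinate $z$.

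\subsection{Illustrative examples}
\begin{ex}\label{ex1}
Let $\kappa\in\nn$ and $\alpha\in\rr$. Take the state $(w_1,A_0,\dots,A_\kappa,z)$, with
\[
z'=u_1^4+v_1^4+\alpha u_1^2A_\kappa+A_\kappa^2 .
\]
If $|\alpha|<2$, then $z(t)\geq c\int_0^t|w_1|^4$ with $c>0$. If $|\alpha|>2$, the system turns out to be smoothly STLC, because $A_\kappa$ behaves like a third input. The threshold comes from the positivity of a polynomial.
\end{ex}

\begin{ex}\label{ex2}
Let $\mu,K>0$ and $\lambda\in\rr$. Take the state $(w_1,w_2,w_3,z)\in\rr^7$, with
\[
z'=(w_3\wedge w_1)^2+K\left(w_3\cdot w_1+|w_2|^2\right)^2+\mu u_2^2|w_2|^2-\lambda|w_2|^4 .
\]
Let $\Lambda(\mu)$ be the lowest periodic eigenvalue of the Mathieu operator $-\frac49\partial_\theta^2+\mu\sin^2\theta$. We will see that the system is smoothly STLC when $\lambda>\Lambda(\mu)$, and that $z$ drifts with strength $\int|w_2|^4$ when $\lambda<\Lambda(\mu)$ and $K$ is large. The function $\Lambda$ is not algebraic.
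\end{ex}

Our aim is to locate the frontier between these two behaviors.

\subsection{Drifts}
The following definition is adapted from \cite{BMu,G}.

\begin{defi}[Drift of type $(n,k)$]\label{def:drift}
Let $n\geq2$ be even, $k\geq1$, and let $\PP\neq0$ be a linear form on $\rr^d$. System \eqref{sys} has a \emph{drift of type $(n,k)$ along $\PP$} if there exist $m\in\nn$, $c,C,\rho>0$ and $\beta>1$ such that
\begin{equation}\label{drift}
\PP x(t;w)\geq c\int_0^t|w_k|^n-C|x(t;w)|^\beta
\end{equation}
whenever $0<t<\rho$ and $\|w\|_{W^{m,\infty}}\leq\rho$.
\end{defi}

Such a system is not $W^{m,\infty}$-STLC: if $\PP e<0$, then \eqref{drift} excludes the targets $\ep e$ for small $\ep>0$.

\subsection{Algebraic background}
Let $\mathcal L(X)$ be the free Lie algebra on $X_0,X_1,X_2$. We denote by $b\mapsto f_b$ the homomorphism sending $X_i$ to $f_i$, with the convention $[f,g]=(\mathrm Dg)f-(\mathrm Df)g$. Let $S_j(X)$ be the span of the brackets of \emph{order} $j$, that is, containing $j$ letters from $\{X_1,X_2\}$. We set
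\[
V_j:=\spn\{f_b(0);\ b\in S_i(X),\ i\leq j\},\qquad X_\xi:=\xi_1X_1+\xi_2X_2\quad(\xi\in\rr^2),
\]
\[
Db:=[b,X_0],\qquad B_j:=D^j[X_1,X_2].
\]
Note that $V_0=\{0\}$. The bracket $B_j$ is called $C_{0,j}$ in \cite{G}.

\begin{defi}[Ideals]
For $\kappa\in\nn$, let $\I_\kappa$ be the ideal of $\mathcal L(X)$ generated by $[X_1,B_j]$, $[X_2,B_j]$ and $[B_i,B_j]$, for $0\leq i,j\leq\kappa$. Let $\I_\infty$ be the ideal generated by $B_0$.
\end{defi}

Given a linear form $\PP$, we write $\ell(b):=\PP f_b(0)$. For $\xi\in\rr^2$, $a\in\rr$ and $\kappa\in\nn$, we define
\begin{equation}\label{forms}
\begin{gathered}
Q_n(\xi):=\frac1{n!}\,\ell\big(\ad_{X_\xi}^nX_0\big),\\
P_\kappa(\xi,a):=Q_4(\xi)+\frac a2\,\ell\big(\ad_{X_\xi}^2B_{\kappa+1}\big)+\frac{a^2}2\,\ell\big([B_\kappa,B_{\kappa+1}]\big).
\end{gathered}
\end{equation}
We also set $P_\infty:=Q_4$, which is a function of $\xi$ alone.

\subsection{Main results}
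Gherdaoui \cite[Theorem 1.22]{G} obtains drifts of strength $\int|w_k|^2$, for every $k$, from a condition (BC). It asks that a binary quadratic form built from three brackets be positive definite, modulo a set $\mathcal N$ of other brackets. In \cite[Section 4.7]{G}, he raises the question of quartic and higher even orders. He proposes inequalities between the five brackets $\ad_{X_2}^i\ad_{X_1}^{4-i}X_0$, and leaves open both the choice of $\mathcal N$ and the proof. We will see that the exact quartic condition is the following.

\begin{defi}[QC]
Let $\PP$ vanish on $V_3$, and let
\[
\kappa:=\inf\{j\in\nn;\ \ell([B_j,B_{j+1}])\neq0\}\in\nn\cup\{\infty\}.
\]
We say that $\PP$ satisfies (QC) if $\ell$ vanishes on $\I_\kappa\cap S_4(X)$ and $P_\kappa$ is positive away from the origin. It satisfies \emph{weak} (QC) if $\ell$ vanishes on this space and $P_\kappa\geq0$.
\end{defi}

\begin{theorem}\label{thm1}
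Let $n\geq4$ be even and let $\PP$ be a linear form vanishing on $V_{n-1}$. Assume one of the following.
\begin{enumerate}
\item[(a)] $\ell$ vanishes on $\I_\infty\cap S_n(X)$, and $Q_n(\xi)>0$ for all $\xi\neq0$.
\item[(b)] $n=4$ and $\PP$ satisfies (QC).
\end{enumerate}
Then \eqref{sys} has a drift of type $(n,1)$ along $\PP$, with $m=n$. In particular, it is not $W^{n,\infty}$-STLC.
\end{theorem}

When $\ell$ vanishes on $\I_\infty\cap S_4(X)$, the inequalities proposed in \cite{G} imply that $Q_4$ is positive definite. Hence (a) answers the question of \cite{G} at every even order, for controls small in $W^{n,\infty}$. We have not tried to lower this regularity.

For a converse, obstructions of lower order must be excluded. We do so with the following class.

\begin{defi}[The class $\CC_n$]
Let $n\geq4$ be even. System \eqref{sys} belongs to $\CC_n$ if
\begin{enumerate}
\item[(i)] $V_{n-1}$ is a hyperplane and $V_n=\rr^d$,
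\item[(ii)] $V_2=V_1+\spn\{f_{B_j}(0);\ j\in\nn\}$,
\item[(iii)] $V_j=V_{j-1}$ for every even $j$ with $2<j<n$.
\end{enumerate}
In this class, drifts of type $(n,k)$ are understood along a form whose kernel is $V_{n-1}$.
\end{defi}

\begin{theorem}\label{thm2}
Let \eqref{sys} belong to $\CC_4$ and let $\PP$ have kernel $V_3$.
\begin{enumerate}
\item There is a drift of type $(4,1)$ along $\PP$ if and only if $\PP$ satisfies (QC).
\item If neither $\PP$ nor $-\PP$ satisfies weak (QC), then the system is smoothly STLC.
\end{enumerate}
\end{theorem}

\begin{rmq}
In $\CC_4$, the vanishing assumption cannot be weakened: a single element of $\I_\kappa\cap S_4(X)$ outside $\ker\ell$ yields controllability, whatever the five brackets are. When only weak (QC) holds, the theorem rules out the drift along $\PP$ but does not decide controllability.
\end{rmq}

\begin{ex}
In Example \ref{ex1}, $f_{B_j}=\partial_{A_j}$ for $j\leq\kappa$. Hence $f_b=0$ for all $b\in\I_\kappa$. The system belongs to $\CC_4$ and, for $\PP=z$, one finds $P_\kappa=\xi_1^4+\xi_2^4+\alpha\xi_1^2a+a^2$. Theorem \ref{thm2} gives the announced threshold. For $\kappa\geq1$, the five brackets do not depend on $\alpha$. Thus arbitrarily long brackets take part in the competition of amplitudes.
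\end{ex}

Our last result shows that $(4,1)$ is the only type beyond the quadratic order for which such a criterion exists. Let $\mathcal P_{d,l}$ be the finite-dimensional space of triples $(f_0,f_1,f_2)$ of polynomial vector fields on $\rr^d$, of degree at most $l$, with $f_0(0)=0$.

\begin{theorem}\label{thm3}
Let $n\geq4$ be even and $k\geq1$.
\begin{enumerate}
\item If $(n,k)=(4,1)$, then, for all $d$ and $l$, the systems of $\mathcal P_{d,l}\cap\CC_4$ having a drift of type $(4,1)$ form a semialgebraic set.
\item If $(n,k)\neq(4,1)$, set $d=2k+3$ when $k\geq2$, $d=7$ when $(n,k)=(6,1)$, and $d=9$ otherwise. Every semialgebraic subset of $\mathcal P_{d,n}$ that contains all the systems of $\mathcal P_{d,n}\cap\CC_n$ having a drift of type $(n,k)$ also contains a smoothly STLC system of $\CC_n$.
\end{enumerate}
\end{theorem}

\begin{rmq}\label{rem:semi}
Each vector $f_b(0)$ is a polynomial function on $\mathcal P_{d,l}$. By Hilbert's basis theorem, the vanishing of $\ell$ on a fixed family of brackets, even an infinite one, is an algebraic condition on $(f_0,f_1,f_2,\PP)$. Adding finitely many polynomial inequalities and quantifiers over real variables gives a semialgebraic condition, by the Tarski--Seidenberg theorem \cite{BCR}. Hence the second statement applies to every condition built on the model of (BC). Such a condition may imply a drift, as in Theorem \ref{thm1}(a), but it then misses other drifts of the same type.
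\end{rmq}

\subsection{The strategy}
The obstacle described in \cite{G} is the size of a Hall basis at order four. We use no basis. We compute in a finite-dimensional Lie algebra of jets, where a transformation of Goh type \cite{Goh} gives the dominant term directly. For the converse, fast loops show that a whole ideal of directions is available with both signs.

At order four, the area enters at most quadratically, and its square has a coefficient independent of the control. At order six, this square can be multiplied by $|w_2|^2$. This allows us to force the relevant trajectories to turn around a circle, so that the sign of the drift depends on an average over one turn. For $k\geq2$, a circular motion can already be forced at order four.

\subsection{State of the art}
\subsubsection{For single-input systems}
Sussmann \cite{Su} for $n=2$, and Stefani \cite{St} for every even $n$, proved that $L^\infty$-STLC requires $\ad_{f_1}^n(f_0)(0)\in V_{n-1}$. This condition does not involve amplitudes. Theorem \ref{thm1}(a) is a two-input counterpart for regular controls. Beauchard and Marbach \cite{BMu} developed a general method for proving drifts. Section \ref{sec:suff} follows it, in particular for the vectorial relations and the closed-loop estimates.

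The same authors study quartic brackets in \cite{BMq}. Their Proposition 1.21 is the closest precedent for our examples: the equation $z'=u_1^2u_3^2-\lambda u_2^4$ gives a controllable system exactly when $\lambda$ exceeds a critical value. A single threshold is compatible with a semialgebraic criterion. Theorem \ref{thm3} requires a threshold that varies with a parameter and can be identified.

\subsubsection{For multi-input systems}
Besides \cite{G}, necessary conditions on quadratic brackets were obtained in \cite{HL} and, when $f_2(0)=0$, in \cite{GLMP}. Recently, Beauchard and Marbach \cite[Theorem 1.7]{BMf} proved an obstruction to $L^\infty$-STLC at every order. It assumes that all the bad brackets of a suitable Hall set, except one, vanish at $0$. In Theorem \ref{thm1}, the two bad brackets $\ad_{X_1}^nX_0$ and $\ad_{X_2}^nX_0$ are both nonzero at $0$, so the results concern different systems. Agrachev \cite{A} studies which combinations of brackets can be generated by fast controls. Section \ref{sec:nec} relies on arguments of this kind, which go back to Jurdjevic and Kupka \cite{JK}. We refer to \cite{M} for a recent survey.

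\subsection{Structure of the article}
Section \ref{sec:tools} sets up the tools. Theorems \ref{thm1}, \ref{thm2} and \ref{thm3} are proved in Sections \ref{sec:suff}, \ref{sec:nec} and \ref{sec:ex} respectively. Three auxiliary proofs are given in the appendix.

\section{Requirements for the proofs}\label{sec:tools}

\subsection{A finite-dimensional Lie algebra}
Fix $n$. Let $\mathcal J$ be the span of the spaces $S_j(X)$, $j>n$, and of the elements $b\in S_j(X)$, $1\leq j\leq n$, such that $f_b(x)=\mathcal O(|x|^{n-j+1})$. A bracket with $f_1$ or $f_2$ lowers the order of vanishing at $0$ by at most one, and a bracket with $f_0$ does not lower it. Hence $\mathcal J$ is an ideal, and
\[
\fg:=\mathcal L(X)/\mathcal J=\rr X_0\oplus\fn,\qquad\fn=\fn_1\oplus\dots\oplus\fn_n,
\]
is a finite-dimensional graded Lie algebra. The ideal $\fn$ is nilpotent. We keep the same notation for a bracket and its class. Each $b\in\fn_j$ has a well-defined value $b(0)\in V_j$. We set
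\[
\fh_j:=\{b\in\fn_j;\ b(0)\in V_{j-1}\},\qquad\fh:=\fh_1\oplus\dots\oplus\fh_n,\qquad E_j:=\fn_j/\fh_j\simeq V_j/V_{j-1}.
\]

\begin{lm}\label{lm:h}
The space $\fh$ is a Lie subalgebra of $\fn$, stable under $D$.
\end{lm}
\begin{proof}
Stability under $D$ follows from $f_{Db}(0)=\mathrm Df_0(0)f_b(0)$. Let $a\in S_i(X)$ and $b\in S_j(X)$ represent elements of $\fh$. Choose combinations $a'$, $b'$ of brackets of orders less than $i$, $j$ respectively, such that $f_{a-a'}$ and $f_{b-b'}$ vanish at $0$. The bracket of these two fields also vanishes at $0$. Expanding it gives $f_{[a,b]}(0)\in V_{i+j-1}$.
\end{proof}

\subsection{An approximate formula for the state}
In the simply connected group with Lie algebra $\fg$, let $N:=\exp\fn$, and let $\Sigma$ solve
\[
\Sigma'=\Sigma\,(X_0+X_{w}),\qquad\Sigma(0)=1.
\]
We write $\Sigma(t)=e^{tX_0}e^{Z}$, with $Z=Z(t,w)=Z_1+\dots+Z_n$ and $Z_j\in\fn_j$. Equivalently, $e^Z$ is the value at $s=t$ of the solution of $\gamma'(s)=\gamma(s)\,e^{(t-s)D}X_{w(s)}$, $\gamma(0)=1$. Thus $Z$ is the image in $\fn$ of the Magnus expansion in the interaction picture, and $Z_j(t,\ep w)=\ep^jZ_j(t,w)$. In this notation, \cite[Proposition 161]{BLM} reads as follows; see also \cite[Proposition 2.14]{G}.

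\begin{prop}
For $1\leq j\leq n$, as $(t,\|w\|_{L^1})\to0$,
\begin{equation}\label{magnus}
x(t;w)=\sum_{i=1}^jZ_i(t,w)(0)+\mathcal O\left(\|w\|_{L^1}^{j+1}+|x(t;w)|^{1+\frac1j}\right).
\end{equation}
\end{prop}

We also recall that $x(t;w)=\mathcal O(\|w\|_{L^1})$, by Gr\"onwall's lemma.

\section{Necessary conditions for STLC at even orders}\label{sec:suff}
We prove Theorem \ref{thm1}. If $\kappa=\infty$, assumption (b) is a case of (a), so we suppose $\kappa<\infty$ in case (b). We set
\[
\begin{array}{llll}
\text{in case (a):}&\I:=\I_\infty,&\varrho:=|w_1|,&P:=Q_n(w_1),\\[2pt]
\text{in case (b):}&\I:=\I_\kappa,&\varrho:=|w_1|+|A_\kappa|^{1/2},&P:=P_\kappa(w_1,A_\kappa).
\end{array}
\]
In case (a), all the terms involving the $A_j$ are to be omitted below. By homogeneity, $P\geq c\varrho^n$ for some $c>0$. We take $t\leq1$ and define
\[
\Delta:=\int_0^t\varrho^n,\qquad\eta:=\big(t^{\frac1{n-1}}\Delta\big)^{\frac1n}.
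\]

\subsection{Dominant part of the logarithm}
We compute in the quotient of $\fg$ by the image of the graded ideal $\I$. By assumption, $\ell$ is well defined on this quotient. Let
\[
G:=X_{w_1}+\sum_{j=0}^\kappa A_jB_j .
\]

\begin{lm}\label{lm:dom}
Modulo $\I$, one has $e^{Z}=e^Ye^{G(t)}$, where $Y=Y_1+\dots+Y_n$ satisfies
\[
Y_j=\mathcal O(\eta^j)\quad(j<n),\qquad\ell(Y_n)=\int_0^tP+\mathcal O(\eta^n).
\]
\end{lm}
\begin{proof}
Write $G=G^\sharp+G^\flat$, with $G^\sharp:=X_{w_1}+A_\kappa B_\kappa$, and let $R:=DG^\flat=\sum_{j<\kappa}A_jB_{j+1}$. In case (b), the elements $B_0,\dots,B_\kappa$ commute with each other and with $X_1,X_2$. Since $[G,G']=(w_1\wedge w)B_0=2A_0'B_0$, we get
\[
e^{-G}(e^G)'=G'-\tfrac12[G,G']=X_w+R.
\]
Moreover $[G^\flat,X_0]=R$ and $[G^\flat,R]=0$, so $e^{\ad G^\flat}(X_0-R)=X_0$. In case (a), $X_1$ and $X_2$ commute, and these identities hold with $G^\flat=R=0$. Therefore $\tilde\Sigma:=\Sigma e^{-G}$ satisfies
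\[
\tilde\Sigma^{-1}\tilde\Sigma'=e^{\ad G}(X_0-R)=e^{\ad G^\sharp}X_0=:X_0+U_1+\dots+U_n,
\]
where $U_j$ has order $j$ and $U_j=\mathcal O(\varrho^j)$. The two terms of $G^\sharp$ commute, so \eqref{forms} gives $\ell(U_n)=P$.

Write $\tilde\Sigma(t)=e^{tX_0}e^Y$. The Magnus expansion of $Y$ is finite. It expresses $Y_j$ as $\int_0^te^{(t-s)D}U_j(s)\dd s$, plus finitely many $p$-fold integrals, with $p\geq2$, of brackets of elements $e^{(t-s_i)D}U_{j_i}(s_i)$ such that $j_1+\dots+j_p=j$. By H\"older's inequality, a $p$-fold integral of this form, with $p\geq 1$, is $\mathcal O(t^{p-j/n}\Delta^{j/n})$. For $j<n$, this is $\mathcal O(\eta^j)$. For $j=n$, we obtain $Y_n=\int_0^tU_n+\mathcal O(t\Delta)$.
\end{proof}

\subsection{Vectorial relations}
\begin{lm}\label{lm:vect}
The vectors $f_1(0),f_2(0)$ are linearly independent. In case (b), the vectors $f_{B_0}(0),\dots,f_{B_\kappa}(0)$ are linearly independent modulo $V_1$. In particular, $\kappa<d$.
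\end{lm}
\begin{proof}
If $f_{X_\xi}(0)=0$, all the brackets of $f_{X_\xi}$ and $f_0$ vanish at $0$. Hence $Q_n(\xi)=0$ and $\xi=0$.

Suppose that a nontrivial combination of $B_0,\dots,B_\kappa$ lies in $\fh_2$. Applying a power of $D$, we find $B=B_\kappa+B^\flat\in\fh_2$, with $B^\flat\in\spn(B_j)_{j<\kappa}$. By Lemma \ref{lm:h}, $[B,DB]\in\fh_4$, so $\ell([B,DB])=0$. Modulo $\I_\kappa$, we have $[B,DB^\flat]=0$ and
\[
[B^\flat,B_{\kappa+1}]=D[B^\flat,B_\kappa]-[DB^\flat,B_\kappa]=0.
\]
Thus $\ell([B_\kappa,B_{\kappa+1}])=0$, which contradicts the definition of $\kappa$.
\end{proof}

\subsection{Closed-loop estimates}
From now on, $x$ stands for $x(t;w)$.

\begin{lm}\label{lm:closed}
As $(t,\|w\|_{L^1})\to0$, one has $w_1(t)=\mathcal O(\eta+|x|+\|w\|_{L^1}^2)$. In case (b), one also has $A_j(t)=\mathcal O(\eta^2+|x|+\|w\|_{L^1}^3)$ for $j\leq\kappa$.
\end{lm}
\begin{proof}
The ideal $\I$ has no component of order one, so $Z_1=Y_1+X_{w_1(t)}$ holds in $\fn_1$. We evaluate this identity at $0$. The first estimate then follows from \eqref{magnus} with $j=1$ and Lemma \ref{lm:vect}.

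In case (b), $\I$ has no component of order two either. Hence, in $\fn_2$,
\[
Z_2=Y_2+\tfrac12[Y_1,X_{w_1(t)}]+\sum_{j=0}^\kappa A_j(t)B_j.
\]
By \eqref{magnus} with $j=2$, we have $Z_2(0)=\mathcal O(|x|+\|w\|_{L^1}^3)$ modulo $V_1$. The first estimate and Lemma \ref{lm:vect} give the second one.
\end{proof}

\subsection{Interpolation inequality}
We apply the Gagliardo--Nirenberg inequality \cite{Ni} to $w_1$ on $(0,t)$, with all exponents equal to one. It gives
\[
\|w\|_{L^1}^{n+1}\leq C\left(\|w^{(n)}\|_{L^1}+t^{-n-1}\|w_1\|_{L^1}\right)\|w_1\|_{L^1}^n .
\]
Since $\|w_1\|_{L^1}\leq t^2\|w\|_{L^\infty}$ and $\|w_1\|_{L^1}^n\leq t^{n-1}\Delta$, we obtain, uniformly for $t\leq1$,
\begin{equation}\label{gn}
\|w\|_{L^1}^{n+1}\leq C\|w\|_{W^{n,\infty}}\Delta.
\end{equation}

\subsection{Proof of the drift}
\begin{proof}[Proof of Theorem \ref{thm1}]
By the Baker--Campbell--Hausdorff formula, $Z_n-Y_n$ is, modulo $\I$, a Lie polynomial of order $n$ in $Y_1,\dots,Y_{n-1}$ and the components of $G(t)$. Young's inequality and Lemmas \ref{lm:dom} and \ref{lm:closed} give
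\[
\ell(Z_n)-\int_0^tP=\mathcal O\Big(\eta^n+|w_1(t)|^n+\sum_{j\leq\kappa}|A_j(t)|^2\Big)=\mathcal O\big(\eta^n+|x|^2+\|w\|_{L^1}^{n+1}\big).
\]
We now apply $\PP$ to \eqref{magnus} with $j=n$. Since $\PP$ vanishes on $V_{n-1}$, inequality \eqref{gn} leads to
\[
\PP x\geq\left(c-Ct^{\frac1{n-1}}-C\|w\|_{W^{n,\infty}}\right)\Delta-C|x|^{1+\frac1n}.
\]
As $\Delta\geq\int_0^t|w_1|^n$, this proves \eqref{drift} for $\rho$ small enough.
\end{proof}

\section{Optimality of the quartic condition}\label{sec:nec}
In this section, a control of duration $t$ belongs to $C_c^\infty((0,t),\rr^2)$, so that controls can be concatenated. The first three subsections hold for every even $n\geq4$ and are also used in Section \ref{sec:ex}.

\subsection{Loops}
A control of duration $t$ acts on $N$ by $g\mapsto e^{-tX_0}g\,\Sigma(t)$. By Lemma \ref{lm:h}, this action descends to the homogeneous spaces
\[
M_j:=\exp(\fh+\fn_{j+1}+\dots+\fn_n)\backslash N,\qquad0\leq j\leq n.
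\]
We denote their base points by $o$. The dilations $\delta_\ep$, which act by $\ep^j$ on $\fn_j$ and fix $X_0$, also descend. They correspond to replacing $w$ with $\ep w$.

The space $\fn_j$ is central in $\fn$ modulo higher orders. Hence $E_j$ acts freely on $M_j$, and its orbits are the fibers of $M_j\to M_{j-1}$. We write this action additively. A control of duration $t$ that steers $p$ to $p'$ steers $p+e$ to $p'+e^{tD}e$.

\begin{defi}
A \emph{$j$-loop with value $e\in E_j$} is a control steering $o$ to $o+e$ in $M_j$. Equivalently, $Z_i\in\fh_i$ for $i<j$, and $e$ is the class of $Z_j$. A control is \emph{regular} if $w\mapsto Z(t,w)\in\fn$ has a surjective differential there. We say that $M_j$ is \emph{controllable} if any of its points can be steered to any other in any positive time.
\end{defi}

Nonzero multiples of regular controls are regular, and so are concatenations containing a regular control. The following fact is classical \cite{SJ}; its proof is recalled in Appendix \ref{app:reg}.

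\begin{lm}\label{lm:reg}
There are regular controls of every positive duration.
\end{lm}

\begin{lm}[Closing a loop]\label{lm:close}
Assume that $M_{j-1}$ is controllable, and let $s>0$. Consider a sequence of controls steering $o$ to points $p_i\in M_j$, with $p_i\to o+e$. For large $i$, one can append controls of duration $s$ so as to obtain regular $j$-loops whose values tend to $e^{sD}e$.
\end{lm}
\begin{proof}
A regular control followed by a return to $o$ in $M_{j-1}$ gives a regular $j$-loop of duration $s$. By the implicit function theorem, the points of some neighborhood of $o$ in $M_{j-1}$ are steered to $o$ by regular controls of duration $s$ that are bounded in $L^1$. If $\ep_i\to0^+$ slowly enough, the projection of $\delta_{\ep_i}^{-1}p_i$ lies in this neighborhood. We append the corresponding control, multiplied by $\ep_i$. These corrections tend to $0$ in $L^1$, so the final points tend to $o+e^{sD}e$.
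\end{proof}

Let $\F\subset N$ be the set of limits of $\Sigma(t)$, taken along sequences of controls with zero integral whose durations $t$ tend to $0$. It is a closed semigroup, stable under dilations. Since $e^{\pm X_\xi}$ is such a limit for controls with integral $\pm\xi$, the set $\F$ is stable under conjugation by $e^{X_\xi}$. For the same reason, it contains the group commutator of $e^{sX_1}$ and $e^{sX_2}$, and its inverse.

Let $\ff$ be the Lie algebra of the closed subgroup $\F\cap\F^{-1}$. These observations show that
\begin{equation}\label{fast}
\text{$\ff$ is graded, is stable under $\ad_{X_1}$ and $\ad_{X_2}$, and contains $B_0$.}
\end{equation}

\subsection{Controllability at lower orders}
The treatment of odd orders below uses the symmetry $w\mapsto-w$, as in the Hermes--Sussmann condition \cite{Su}.

\begin{lm}\label{lm:low}
Let \eqref{sys} belong to $\CC_n$. Then $M_{n-1}$ is controllable. If there are arbitrarily short $n$-loops with values of each sign in the line $E_n$, then $M_n$ is controllable.
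\end{lm}
\begin{proof}
The space $M_0$ is a point. Assume that $M_{j-1}$ is controllable, and let $\Gamma_t\subset E_j$ be the set of values of the $j$-loops of duration $t$. This cone increases with $t$, and $e^{sD}\Gamma_t+\Gamma_s\subset\Gamma_{t+s}$. It has nonempty interior, because regular $j$-loops exist.

It suffices to prove that $\Gamma_t=E_j$ for every $t>0$. Indeed, given $p,p'\in M_j$, we can steer $p$ to some point $o+e$, and some point $o+e'$ to $p'$. A loop with value $e'-e^{tD}e$ joins these two points. For $j=n$, the equality $\Gamma_t=E_n$ is the additional assumption, so let $j<n$.

Set $\Gamma:=\bigcap_{t>0}\overline{\Gamma_t}$. Letting $s\to0$ in the inclusion above shows that $\Gamma$ is a closed convex cone. The subspace $\Gamma^0:=\Gamma\cap(-\Gamma)$ is stable under $D$, since $(e^{sD}e-e)/s\in\overline{\Gamma_t}$ for $e\in\Gamma^0$ and $0<s<t$. We claim that $\Gamma^0=E_j$.
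\begin{itemize}
\item If $j=2$, then \eqref{fast} and Lemma \ref{lm:close} show that the class of $B_0$ lies in $\Gamma^0$. The claim follows from stability under $D$ and assumption (ii).
\item If $j>2$ is even, then $E_j=0$ by assumption (iii).
\item If $j$ is odd, then $\Gamma_t=-\Gamma_t$, so $\Gamma=\Gamma^0$. Suppose that $\Gamma^0$ has a nonzero complement $E'$. We have $\Gamma_t\not\subset\Gamma^0$ and $\Gamma^0+\Gamma_t\subset\overline{\Gamma_{2t}}$. Hence $\overline{\Gamma_{2t}}$ meets the unit sphere of $E'$ for every $t$. By compactness, so does $\Gamma$, a contradiction.
\end{itemize}
Thus $\Gamma_t$ is dense and has nonempty interior. Therefore $\Gamma_{2t}\supset e^{tD}\Gamma_t+\Gamma_t=E_j$.
\end{proof}

\subsection{Back to the nonlinear system}
\begin{prop}\label{prop:back}
Let \eqref{sys} belong to $\CC_n$, let $\PP$ have kernel $V_{n-1}$, and identify $E_n$ with $\rr$ through $\ell$.
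\begin{enumerate}
\item If there are arbitrarily short $n$-loops with values of each sign, then the system is smoothly STLC.
\item If \eqref{drift} holds, then every sufficiently short regular $n$-loop $w$ has value at least $c\int|w_k|^n$.
\end{enumerate}
\end{prop}
\begin{proof}
Choose complements so that $V_j=E_1\oplus\dots\oplus E_j$, and let $\delta_\ep$ act by $\ep^i$ on $E_i$. Fix a small $t>0$. The map
\[
F_j(\ep,w):=\delta_\ep^{-1}\sum_{i\leq j}\ep^iZ_i(t,w)(0)\in V_j
\]
is polynomial in $\ep$, and $F_j(0,w)=(Z_i\bmod\fh_i)_{i\leq j}$. Hence $F_j(0,\cdot)$ is a submersion at every regular control. Below, we apply the implicit function theorem within a finite-dimensional space of smooth controls.

1. By Lemmas \ref{lm:reg} and \ref{lm:low}, some regular control $\bar w$ satisfies $F_n(0,\bar w)=0$. For $y$ in a small closed ball and $\ep>0$ small, we solve $F_n(\ep,w)=\ep^n\delta_\ep^{-1}y$. The solution $w$ is close to $\bar w$ and continuous in $y$. By \eqref{magnus},
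\[
\ep^{-n}x(t;\ep w)=y+\mathcal O(\ep),
\]
uniformly in $y$. By Brouwer's theorem, these states cover a neighborhood of $0$ for each small $\ep$. The controls $\ep w$ tend to $0$ in every $W^{m,\infty}$.

2. Here $F_{n-1}(0,w)=0$. We find $w^\ep\to w$ such that $F_{n-1}(\ep,w^\ep)=0$. By \eqref{magnus}, $x(t;\ep w^\ep)=\ep^nZ_n(t,w^\ep)(0)+\mathcal O(\ep^{n+1})$. We insert this in \eqref{drift}, divide by $\ep^n$ and let $\ep\to0$.
\end{proof}

\subsection{Proof of the converse}
\begin{proof}[Proof of Theorem \ref{thm2}]
We take $n=4$ and replace $\fg$ by its quotient by the ideal $\fh_4$. This does not change the spaces $M_j$, and it makes $\ell$ injective on $\fn_4$. We define $\F$ and $\ff$ in this quotient, where \eqref{fast} still holds. Assume first that
\begin{equation}\label{oneside}
\text{all sufficiently short regular $4$-loops have nonnegative values.}
\end{equation}
Then $\ff\cap\fn_4=0$, by Lemmas \ref{lm:close} and \ref{lm:low}.

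\medskip
\emph{Step 1: $\ell$ vanishes on $\I_\kappa\cap S_4(X)$.} Let $b\in\ff$ be such that $[b,Db]=0$. For $a\in\rr$ and $\tau>0$,
\[
e^{ab/\tau}e^{\tau X_0}e^{-ab/\tau}=\exp(\tau X_0+aDb).
\]
Letting $\tau\to0$ gives $e^{aDb}\in\F$, hence $Db\in\ff$.

This applies to every element of $\ff':=\ff\cap(\fn_3\oplus\fn_4)$. Together with \eqref{fast}, it shows that $\ff'$ is an ideal of $\fg$. It also applies successively to the $B_j$ with $j<\kappa$, so that $B_j\in\ff$ for every integer $j\leq\kappa$.

If $\kappa<\infty$, the generators of $\I_\kappa$ therefore lie in $\ff'$. If $\kappa=\infty$, then $\spn(B_j)_{j\in\nn}+\ff'$ is an ideal containing $B_0$. In both cases, the image of $\I_\kappa$ lies in $\ff$, and its component of order four is zero.

\medskip
\emph{Step 2: loops with value close to $P_\kappa$.} Fix $\xi\in\rr^2$ and $a\in\rr$. Let $g:=e^{X_\xi}e^{aB_\kappa}$, where the second factor, and the variable $a$, are omitted if $\kappa=\infty$. Write $\Ad_gX_0=X_0+U_1+\dots+U_4$, so that $\ell(U_4)=P_\kappa(\xi,a)$. With $g_\tau:=\delta_{\tau^{-1/4}}\,g$, we have
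\[
g_\tau e^{\tau X_0}g_\tau^{-1}=\exp\Big(\tau X_0+\sum_{j=1}^4\tau^{1-j/4}U_j\Big)\xrightarrow[\tau\to0]{}e^{U_4}.
\]
By Step 1, $g_\tau^{\pm1}$ is approximated by arbitrarily short controls with integral $\pm\tau^{-1/4}\xi$. Between these two controls we wait for a time $\tau$, during which $w_1=\tau^{-1/4}\xi$. Lemma \ref{lm:close} then provides arbitrarily short regular $4$-loops, with values arbitrarily close to $P_\kappa(\xi,a)$, such that $\int|w_1|^4\geq|\xi|^4$. In particular, \eqref{oneside} implies weak (QC).

\medskip
\emph{Step 3: conclusion.} If neither $\PP$ nor $-\PP$ satisfies weak (QC), then \eqref{oneside} fails for both. The system is then smoothly STLC, by Proposition \ref{prop:back}.

If there is a drift of type $(4,1)$ along $\PP$, then \eqref{oneside} holds by Proposition \ref{prop:back}. Applying that proposition to the loops of Step 2 gives $P_\kappa(\xi,a)\geq c|\xi|^4$. When $\kappa<\infty$, the coefficient of $a^2$ is nonzero by definition of $\kappa$, so it is positive. Hence (QC) holds. The opposite implication is Theorem \ref{thm1}.
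\end{proof}

\section{Non-algebraic thresholds for the other types}\label{sec:ex}
For each type $(n,k)\neq(4,1)$ with $n\geq4$ even, we construct a family in $\mathcal P_{d,n}$, depending polynomially on $\mu>0$, $\lambda\in\rr$ and $K>0$, and a function $\Lambda$. We prove the following properties.
\begin{enumerate}
\item[(D)] If $\lambda<\Lambda(\mu)$ and $K$ is large, there is a drift of type $(n,k)$ along $\PP=z$.
\item[(L)] In arbitrarily short time, smooth compactly supported controls bring all the coordinates other than $z$ back to $0$, with $z>0$. If $\lambda>\Lambda(\mu)$, they can also do so with $z<0$.
\end{enumerate}
Throughout this section, $y$ is a primitive of the control, with values in $\rr^2\simeq\mathbb C$. Where $y\neq0$, we write
\[
y=re^{i\theta},\qquad y'=(p+i\nu)e^{i\theta},\qquad p=r',\qquad\nu=r\theta'.
\]

\subsection{The case $k\geq2$}\label{sec:hill}
The state is $(w_1,\dots,w_{k+1},z)$. With $y:=w_{k+1}$, so that $y'=w_k$ and $y''=w_{k-1}$, the last equation is $z'=L_n[y]$, where
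\[
\begin{gathered}
L_n[y]:=|y'|^{n-4}\left((y\wedge y'')^2+K\left(y\cdot y''+|y'|^2\right)^2\right)+R_n(y'),\\
R_n(\xi):=|\xi|^{n-2}\left(\mu\xi_1^2-\lambda|\xi|^2\right).
\end{gathered}
\]
Example \ref{ex2} is the case $(n,k)=(4,2)$. Let $h:=\frac2{n-1}$. We take for $\Lambda$ the lowest eigenvalue $\Lambda_n(\mu)$ of $-h^2\partial_\theta^2+\mu\sin^2\theta$ on $\rr/2\pi\mathbb Z$, and we denote by $\varphi>0$ an associated eigenfunction.

\begin{lm}\label{lm:hill}
Let $\lambda<\Lambda_n(\mu)$. There exist $c,C,K_0>0$ and a function $\Psi(y,y')$, smooth for $y\neq0$, such that $|\Psi|\leq C|y||y'|^{n-1}$ and, for every $K\geq K_0$,
\[
L_n[y]+\frac{\mathrm d}{\mathrm dt}\Psi(y,y')\geq c|y'|^n\qquad\text{wherever }y\neq0.
\]
\end{lm}
\begin{proof}
We use the classical Riccati substitution. The periodic function $\psi:=-h^2\varphi'/\varphi$ solves
\[
\psi'-h^{-2}\psi^2+\mu\sin^2\theta=\Lambda_n(\mu).
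\]
For $\gamma>0$ to be chosen, let $\Psi:=r\left(\psi(\theta)\nu^{n-1}-\gamma p^{n-1}\right)$. Set
\[
\alpha_1:=y\wedge y''=p\nu+r\nu',\qquad\alpha_2:=y\cdot y''+|y'|^2=p^2+rp'.
\]
Differentiating $\Psi$ and eliminating $r\nu'$ and $rp'$, we get
\[
\frac{\mathrm d\Psi}{\mathrm dt}=\psi'\nu^n+(n-1)\psi\nu^{n-2}\alpha_1-(n-2)\psi p\nu^{n-1}+(n-2)\gamma p^n-(n-1)\gamma p^{n-2}\alpha_2 .
\]
On the other hand,
\[
L_n[y]\geq\nu^{n-4}\alpha_1^2+Kp^{n-4}\alpha_2^2+(\mu\sin^2\theta-\lambda)\nu^n-C|p||y'|^{n-1}.
\]
We add these two relations and complete the squares in $\alpha_1$ and $\alpha_2$. This gives
\[
L_n[y]+\frac{\mathrm d\Psi}{\mathrm dt}\geq(\Lambda_n(\mu)-\lambda)\nu^n+\left((n-2)\gamma-\frac{(n-1)^2\gamma^2}{4K}\right)p^n-C'|p||y'|^{n-1},
\]
where $C'$ depends neither on $\gamma$ nor on $K$. By Young's inequality, it suffices to take $\gamma$ large and $K_0:=(n-1)^2\gamma^2$.
\end{proof}

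\begin{proof}[Proof of (D)]
We integrate the inequality of Lemma \ref{lm:hill} on each component of $\{y\neq0\}$. The function $\Psi$ tends to $0$ at the zeros of $y$. Almost everywhere on $\{y=0\}$, we have $y'=0$ and $L_n[y]\geq0$. Hence
\[
z(t)\geq c\int_0^t|w_k|^n-C|x(t;w)|^n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (L)]
Replacing $y$ by $y(\cdot/\tau)$ multiplies $\int L_n[y]$ by $\tau^{1-n}$. It is therefore enough to find $y\in C_c^\infty(\rr,\rr^2)$ for which this integral has the required sign. Where $y=e^{i\theta}$, we have
\[
L_n[y]=(\theta')^{n-4}(\theta'')^2+(\mu\sin^2\theta-\lambda)(\theta')^n .
\]
For the positive sign, start from any such $y$ equal to $e^{is}$ on $[0,1]$. Replace its angle on this interval by $s+\omega^{-3/2}\chi(s)\sin\omega s$, where $0\neq\chi\in C_c^\infty(0,1)$. The integral tends to $+\infty$ with $\omega$.

For the negative sign, let $\theta$ solve $\theta'=\varphi(\theta)^h$. Then $y=e^{i\theta}$ is periodic. Using $\theta$ as the variable, the integral over one period equals
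\[
\int_0^{2\pi}\left(h^2(\varphi')^2+(\mu\sin^2\theta-\lambda)\varphi^2\right)\mathrm d\theta=(\Lambda_n(\mu)-\lambda)\int_0^{2\pi}\varphi^2<0 .
\]
We keep a large number of periods and multiply by fixed cutoff functions at both ends.
\end{proof}

\subsection{The case $k=1$, $n\geq8$}
When $k=1$, we use the area as an additional input. The next lemma relies on the usual fast oscillations, see for instance \cite{Liu}. It is proved in Appendix \ref{app:area}.

\begin{lm}\label{lm:area}
Let $j\geq2$, $y\in C_c^\infty((0,t),\rr^2)$ and $\bar A\in C_c^\infty((0,t),\rr)$, both extended by zero. There is a sequence of controls in $C_c^\infty((0,2t),\rr^2)$ for which $(w_1,\dots,w_j,A_0,A_1)$ vanishes at time $2t$ and converges uniformly to $(y^{(j-1)},\dots,y,\bar A',\bar A)$.
\end{lm}

The state is $(w_1,w_2,w_3,A_0,A_1,z)\in\rr^9$. With $y:=w_3$, the last equation is
\[
z'=|w_1|^n+A_1^2\,L_{n-4}[y]+KA_0^2\,|y|^2|y'|^{n-6},
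\]
and we take $\Lambda:=\Lambda_{n-4}$.

\begin{proof}[Proof of (D)]
Let $\Psi$ be given by Lemma \ref{lm:hill} at order $n-4$. Where $y\neq0$,
\[
z'+(A_1^2\Psi)'\geq|w_1|^n+|y'|^{n-6}\left(cA_1^2|y'|^2-2C|A_0A_1||y||y'|+KA_0^2|y|^2\right).
\]
The last term is nonnegative when $K\geq C^2/c$. We integrate as in Section \ref{sec:hill}.
\end{proof}

\begin{proof}[Proof of (L)]
We apply Lemma \ref{lm:area} with $j=3$. The positive sign is obtained with $\bar A=0$ and $y\neq0$. For the negative sign, choose $y$ such that $\int L_{n-4}[y]<0$, and $\bar A$ equal to a large constant near the support of $y$.
\end{proof}

\subsection{The case $(n,k)=(6,1)$}
The state is $(w_1,w_2,A_0,A_1,z)\in\rr^7$. Let $y:=w_2$ and
\[
q(\xi):=\xi_1^2+\mu\xi_2^2,\qquad R(\xi):=|\xi|^4\left(\xi_2^2-\lambda q(\xi)\right).
\]
The last equation is
\begin{equation}\label{sextic}
z'=K\left|A_1y+iq(y')y'\right|^2+A_0^2|y|^2+R(y').
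\end{equation}
With $q_\theta:=q(ie^{i\theta})=\sin^2\theta+\mu\cos^2\theta$, we take for $\Lambda$ the function
\[
\Lambda_*(\mu):=\frac{\int_0^{2\pi}q_\theta^{-5/3}\cos^2\theta\dd\theta}{\int_0^{2\pi}q_\theta^{-2/3}\dd\theta}.
\]
Let $\bar m$ be the mean of $(\cos^2\theta-\lambda q_\theta)q_\theta^{-5/3}$ over the circle. It has the sign of $\Lambda_*(\mu)-\lambda$.

\begin{proof}[Proof of (D)]
Here $\bar m>0$. Choose a periodic function $\psi$ such that
\[
\psi'+(\cos^2\theta-\lambda q_\theta)q_\theta^{-5/3}=\bar m.
\]
Using real cube roots, set $\sigma:=(A_1r)^{1/3}$ and $\Psi:=A_1^{5/3}r^{8/3}\psi(\theta)$. Then $\Psi$ is a $C^1$ function of $(A_1,y)$. Where $y\neq0$,
\[
z'+\frac{\mathrm d\Psi}{\mathrm dt}=KT+W+A_0^2r^2+\tfrac53\psi\,\sigma^2r^2A_0,
\]
with
\[
T:=\left(\sigma^3-q(y')\nu\right)^2+q(y')^2p^2,\qquad W:=R(y')+\sigma^5\left(\psi'\nu+\tfrac83\psi p\right).
\]
Both $T$ and $W$ are homogeneous polynomials of degree six in $(\sigma,p,\nu)$, with coefficients that are continuous and periodic in $\theta$. At a zero of $T$ other than the origin, we have $p=0$, $\nu\neq0$ and $\sigma=q_\theta^{1/3}\nu$. At such a point,
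\[
W=\bar m\,q_\theta^{5/3}\nu^6>0.
\]
By compactness, there is $c>0$ such that $KT+W\geq2c(\sigma^6+|y'|^6)$ for all large $K$. Moreover, by Young's inequality,
\[
A_0^2r^2+\tfrac53\psi\,\sigma^2r^2A_0\geq-C\sigma^4r^2\geq-2c\sigma^6-C'r^6 .
\]
Thus $z'+\frac{\mathrm d\Psi}{\mathrm dt}\geq2c|y'|^6-C'|y|^6$. This also holds almost everywhere on $\{y=0\}$, where $y'=0$. Since $\int_0^t|y|^6\leq t^6\int_0^t|y'|^6$, we obtain, for small $t$,
\[
z(t)\geq c\int_0^t|w_1|^6-C|x(t;w)|^{13/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (L)]
We apply Lemma \ref{lm:area} with $j=2$ and with $\bar A$ constant near the support of $y$, so that $\bar A'y=0$. Any $y\neq0$ and a large constant give the positive sign.

Assume that $\bar m<0$. Take the constant equal to $1$, and $y=e^{i\theta}$ with $\theta'=q_\theta^{-1/3}$. Along this periodic curve, the first two terms of \eqref{sextic} vanish, and the integral of the third over one period is $2\pi\bar m<0$. We keep many periods and cut off at both ends. Finally, replacing $(y,\bar A)$ by $(\tau y(\cdot/\tau),\tau^{-1}\bar A(\cdot/\tau))$ makes the duration as short as we wish and multiplies the integral by $\tau$.
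\end{proof}

\begin{rmq}
For \eqref{sextic}, the form $Q_6(\xi)=Kq(\xi)^2|\xi|^2+R(\xi)$ is positive definite for large $K$, on both sides of the threshold. For $n\geq8$, our example has $Q_n(\xi)=|\xi|^n$ for all values of the parameters. Hence, for $k=1$, the loss of an algebraic criterion is not caused by a degenerate leading form.
\end{rmq}

\subsection{Proof of the impossibility result}
The last ingredient is proved in Appendix \ref{app:trans}.

\begin{lm}\label{lm:trans}
None of the functions $\Lambda_n$, $\Lambda_*$ is semialgebraic on $(0,+\infty)$.
\end{lm}

\begin{proof}[Proof of Theorem \ref{thm3}]
1. Membership in $\CC_4$ can be written with quantifiers over linear forms vanishing on fixed families of brackets. By Lemma \ref{lm:vect}, (QC) can only hold with $\kappa\in\{0,\dots,d-1,\infty\}$. For each of these values, it is a condition of the kind described in Remark \ref{rem:semi}. We conclude with Theorem \ref{thm2}.

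2. We first check that our examples belong to $\CC_n$. Give weight $1$ to the $w_j$, weight $2$ to the $A_j$ and weight $n$ to $z$. The systems are homogeneous, so, for $b\in S_j(X)$, the vector $f_b(0)$ only has coordinates of weight $j$. The directions of weight $1$ span $V_1$. Those of weight $2$, when present, are $f_{B_0}(0)$ and $f_{B_1}(0)$. Hence $V_2=V_{n-1}=\{z=0\}$, and (ii) and (iii) hold.

For a control as in (L), we have $x(t;\ep w)=\ep^nz(t)\partial_z$. By \eqref{magnus}, it is an $n$-loop with value $z(t)$. In particular $V_n=\rr^d$, so (i) holds. Moreover, Proposition \ref{prop:back} shows that the system is smoothly STLC whenever $\lambda>\Lambda(\mu)$, for every $K>0$.

Let $\mathcal A$ be a semialgebraic set as in the statement, and suppose that it contains no smoothly STLC system of $\CC_n$. The set
\[
\mathcal A':=\{(\mu,\lambda)\in(0,+\infty)\times\rr;\ \text{the example belongs to $\mathcal A$ for some $K>0$}\}
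\]
is semialgebraic. It contains $\{\lambda<\Lambda(\mu)\}$ by (D), and it does not meet $\{\lambda>\Lambda(\mu)\}$. Therefore $\Lambda(\mu)=\sup\{\lambda;\ (\mu,\lambda)\in\mathcal A'\}$ is semialgebraic, which contradicts Lemma \ref{lm:trans}.
\end{proof}

\appendix
\section{Postponed proofs}

\subsection{Regular controls}\label{app:reg}
\begin{proof}[Proof of Lemma \ref{lm:reg}]
For a control of duration $t'$, the range of the differential of $w\mapsto\Sigma(t')$ is, up to a right translation,
\[
E:=\spn\{\Ad_{\Sigma(s)}X_i;\ 0\leq s\leq t',\ i=1,2\}\subset\fn.
\]
Among the controls of duration $t'<t$, choose one that maximizes $\dim E$. No short continuation enlarges $E$. By density, this remains true for piecewise constant continuations. Hence, for all $\xi^1,\dots,\xi^p\in\rr^2$ and small $s_1,\dots,s_p\geq0$,
\[
\Ad_{\Sigma(t')}e^{s_1\ad(X_0+X_{\xi^1})}\cdots e^{s_p\ad(X_0+X_{\xi^p})}X_i\in E.
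\]
We differentiate once in each $s_j$ at $0$. Since $\fn$ is the ideal generated by $X_1$ and $X_2$, we get $E=\fn$. It remains to extend the control by zero.
\end{proof}

\subsection{The area as an additional input}\label{app:area}
\begin{proof}[Proof of Lemma \ref{lm:area}]
Let $\xi:=y^{(j-1)}$ and $g:=\bar A''-\frac12\xi\wedge\xi'$. Let $\chi\in C_c^\infty(0,t)$ be equal to $1$ on the support of $g$. On $(0,t)$, we define the control by
\[
w_1=\xi+\zeta,\qquad\zeta(s):=\sqrt{2/\omega}\,\big(\chi(s)\cos\omega s,\ g(s)\sin\omega s\big).
\]
Then $\frac12\zeta\wedge\zeta'=g+\mathcal O(\omega^{-1})$, and therefore
\[
A_0'=\bar A''+\tfrac12(\xi\wedge\zeta)'+\zeta\wedge\xi'+\mathcal O(\omega^{-1}).
\]
This gives the convergence on $[0,t]$ as $\omega\to\infty$. In particular, the state at time $t$ tends to $0$.

On $(t,3t/2)$, we steer the linear chain $(w_1,\dots,w_j)$ to $0$ with controls that tend to $0$. On $(3t/2,2t)$, we use controls of the form $(\ep\phi^{(j)},\pm\ep\phi^{(j+1)})$, where $\phi\neq0$ is a bump function with short support. Such a control returns the chain to $0$ and changes $A_0$ by $\mp\ep^2\int(\phi^{(j)})^2$. Two disjoint translates of $\phi$ produce linearly independent increments of $(A_0,A_1)(2t)$, and these increments add up. Hence $(A_0,A_1)(2t)$ can be cancelled with controls that tend to $0$.
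\end{proof}

\subsection{The thresholds are not semialgebraic}\label{app:trans}
\begin{proof}[Proof of Lemma \ref{lm:trans}]
\emph{The Mathieu eigenvalue.} Test functions concentrated near $\theta=0$ show that $\Lambda_n(\mu)=o(\mu)$ as $\mu\to+\infty$. Moreover $\Lambda_n(\mu)\to+\infty$. Otherwise, a sequence of normalized eigenfunctions would be bounded in $H^1$, and a subsequence would converge in $L^2$ to a unit vector $\varphi$ with $\int\varphi^2\sin^2\theta=0$.

Suppose that $\Lambda_n$ is semialgebraic. For large $\mu$, it is then the sum of a convergent Puiseux series, with leading term $c\mu^\gamma$, where $c>0$ and $0<\gamma<1$. Let $\mathcal D(\lambda,\mu)$ be the trace of the monodromy matrix over $[0,2\pi]$ of
\[
-h^2\varphi''+\mu\sin^2\theta\,\varphi=\lambda\varphi.
\]
The function $\mathcal D$ is entire on $\mathbb C^2$, and it equals $2$ exactly when a nonzero periodic solution exists. The identity $\mathcal D(\Lambda_n(\mu),\mu)=2$ persists when the series is continued once around $\mu=\infty$. For large real $\mu$, this yields a periodic eigenvalue equivalent to $ce^{2i\pi\gamma}\mu^\gamma$. This is impossible, since all the eigenvalues are real and nonnegative.

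\medskip
\emph{The hypergeometric ratio.} We have $\Lambda_*=-\frac32F'/F$, where
\[
F(\mu):=\frac1{2\pi}\int_0^{2\pi}\left(1-(1-\mu)\cos^2\theta\right)^{-2/3}\mathrm d\theta={}_2F_1\left(\tfrac23,\tfrac12;1;1-\mu\right).
\]
Suppose that $\Lambda_*$ is semialgebraic. Then $F'/F$ is algebraic. Hence the line $\mathbb CF$ has a finite orbit under the monodromy group of the hypergeometric equation.

At $\mu=1$, both local exponents are zero, so the local monodromy is a nontrivial unipotent map. It fixes $\mathbb CF$, and every other line has an infinite orbit under it. The finite orbit is therefore reduced to $\mathbb CF$, and the monodromy is reducible. However, the monodromy of the equation of ${}_2F_1(a,b;c;\cdot)$ is irreducible when none of $a$, $b$, $c-a$, $c-b$ is an integer \cite[Section 3]{BH}. This is the case for $(a,b,c)=(\frac23,\frac12,1)$, a contradiction.
\end{proof}

\end{document}
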